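# On the Growth of Approximation Errors with the Time Horizon: Polylogarithmic Bounds for Fixed-Depth LTL over Relatively Close Regenerative Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate probabilistic bisimulation preserves bounded linear-time properties up to an error that grows linearly with the time horizon. This work shows that, for bounded LTL formulae of fixed nesting depth, the growth is only polylogarithmic under two assumptions. The one-step error must be relative rather than additive, and the state space must be covered by finitely many small sets, as it is for every finite chain. No mixing, irreducibility or aperiodicity is assumed. The bound extends to constant-depth circuits of polynomial size over the trace, it controls the relative error of rare events, and its exponent is optimal up to an additive constant. It cannot be derived from the total variation distance between traces. As an application, for piecewise log-Lipschitz kernels on bounded domains and for Gaussian systems with bounded drift, the usual partition-based abstraction needs only polylogarithmically many states in the horizon, once the model, the precision and the formula length are fixed.

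## 1 Introduction

A stochastic model with a large or continuous state space is usually verified through a finite abstraction. The abstraction is built to match single transitions, whereas specifications concern many consecutive steps. The cost of verification therefore depends on how quickly one-step errors accumulate.

Bian and Abate [5] settled this question for additive errors. From $\varepsilon$-bisimilar states of a labelled Markov chain (LMC), the distributions of $k$-step traces are within $1-(1-\varepsilon)^k$ in total variation, and this value can be attained. The bound passes to all bounded LTL formulae. For a model in dimension $d$, it prescribes a grid with order $k^d$ cells at fixed precision, which is prohibitive for long horizons.

Many grid abstractions have a stronger property: each transition probability is correct up to a *factor* $e^{\pm\varepsilon}$. This brings the trace distance down to order $\varepsilon\sqrt k$, but no further, as two slightly different coins show. However, the event that separates two coins is a majority vote over the whole trace, which is far from a typical specification.

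In this paper we bound the error on the specifications directly. Call an LMC $n$-regenerative if there are $n$ probability measures such that each transition distribution dominates $1/n$ times one of them. We prove that, for such a chain, a relative perturbation of size $\varepsilon\le1/2$ changes the probability of a bounded LTL formula $\phi$, of nesting depth $D$ and horizon $k$, by at most
$$
\varepsilon\,(2n\log k)^{c}\,\big(c\,|\phi|^2\log k\big)^{D}.
$$
Here $c$ is an absolute constant, and the length $|\phi|$ does not count the time bounds. The chain may be periodic, reducible, or metastable on many time scales. The exponent of $\log k$ cannot be smaller than $D-1$.

For the two classes of continuous-state models treated below, the same grid abstraction is consequently valid with polylogarithmically many cells in $k$. The improvement is asymptotic: our constant $c$ is large, and we have not tried to optimise it.

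**Related Work.** Approximate probabilistic bisimulation goes back to [11], and its variants are compared in [20]. The a priori error bounds of [1, 5] are linear in the horizon. For unbounded reachability, the horizon is replaced by a contraction time [23] or an expected hitting time [15], and the latter bound is tight [20]. The recent work [14] studies convergence of abstractions under refinement, at a fixed horizon. Without restrictions on the formula, LTL can express the counting events that separate two coins [10].

For finite chains, relative perturbations change stationary distributions, discounted values and parity probabilities by order $\varepsilon$ times the number of states [17, 19, 7]; see also [22]. To apply these results to a time-bounded formula, one takes the product with an automaton. This has at least $k$ states already for $\Diamond^{\le k}a$, so the linear dependence returns.

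For independent bits, the inability of shallow circuits to detect a small bias is known as the coin problem [18, 6, 9], and sharp Fourier estimates are due to Tal [21]. Our result extends this phenomenon to Markov sources, using Tal's theorem as an ingredient. We also use the splitting technique of [4, 16], and our lower bound adapts the amplification idea of [2] to sliding windows. The main new ingredient is a relative perturbation bound for $k$-step transition probabilities that does not involve the mixing time.

**Structure of this article.** Sections 2 and 3 introduce models and properties. Section 4 contains the main result and its tightness. Section 5 applies it to abstractions, and Section 6 treats Gaussian systems. Section 7 explains why other notions of approximation do not give such bounds. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $\log$ for the binary logarithm. The letter $c$ denotes a sufficiently large absolute constant, which may differ between statements.

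### 2.1 Labelled Markov Chains

**Definition 1 (LMC).** An LMC $\mathscr M=(S,\Sigma,\tau,L)$ consists of a standard Borel space $(S,\Sigma)$, a transition kernel $\tau$, and a measurable labelling $L:S\to\mathcal O=2^{\mathrm{AP}}$, with $\mathrm{AP}$ finite.

A run $X_0,\dots,X_k$ has trace $\langle L(X_0),\dots,L(X_k)\rangle$. For $\mathrm{TRACE}\subseteq\mathcal O^{k+1}$, we write $P_k(s,\mathrm{TRACE})$ for the probability that the trace from $X_0=s$ lies in this set.

**Definition 2 ($n$-regenerative kernel).** A kernel $\tau$, or its LMC, is $n$-regenerative if there are probability measures $\mu_1,\dots,\mu_n$ and a measurable map $\iota:S\to\{1,\dots,n\}$ such that
$$\tau(s,\cdot)\ge\tfrac1n\,\mu_{\iota(s)}\qquad\text{for all }s\in S.$$

In Markov chain terminology, $S$ is covered by $n$ small sets. Every chain with $n$ states is $n$-regenerative: take the $\mu_i$ to be the rows of its matrix. In particular, $n$ places no bound on mixing or hitting times.

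### 2.2 Additive and Relative Approximations

A symmetric, label-preserving relation $R$ is an $\varepsilon$-bisimulation if, for all $(s_1,s_2)\in R$ and measurable $T$, the image $R(T)$ is measurable and $\tau(s_2,R(T))\ge\tau(s_1,T)-\varepsilon$. We shall use one case of the theorem of [5]: if two kernels on the same labelled space are within $\delta$ in total variation at every state, then their $k$-step trace distributions are within $k\delta$.

The relative counterparts are as follows. Multiplicative notions of this kind also appear in the study of differential privacy [8].

**Definition 3 (Relative approximations).** Two LMCs $\mathscr M,\mathscr M'$ with the same states and labels are *$\varepsilon$-close* if
$$e^{-\varepsilon}\tau(s,\cdot)\le\tau'(s,\cdot)\le e^{\varepsilon}\tau(s,\cdot)\qquad\text{for all }s\in S.$$
On a finite LMC, a symmetric, label-preserving relation $R$ is a *relative $\varepsilon$-bisimulation* if $\tau(s_2,R(T))\ge e^{-\varepsilon}\tau(s_1,T)$ for all $(s_1,s_2)\in R$ and $T\subseteq S$.

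We compare two probabilities by their relative error above a floor $\eta\in(0,1/2]$:
$$\mathrm{rel}_\eta(p,p')=\left|\ln\frac{p+\eta}{p'+\eta}\right|.$$
Small floors are informative about rare events. Additive bounds follow from $|p-p'|\le\frac32\mathrm{rel}_{1/2}(p,p')$.

## 3 Bounded Linear-Time Properties

We consider the formulae
$$\phi::=\mathsf T\mid a\mid\neg\phi\mid\phi\wedge\phi\mid\mathrm X^{t}\phi\mid\phi\,\mathrm U^{\le t}\phi,$$
where $\mathrm X^t$ shifts time by $t$ steps. The operators $\Diamond^{\le t}$ and $\Box^{\le t}$ are derived as usual. The *length* $|\phi|$ is the number of nodes in the syntax tree. The *depth* is the largest number of temporal operators along a branch, and the *horizon* is the largest sum of time bounds along a branch.

**Definition 4 (Trace circuit).** A *test* is a Boolean function of the label at one position of a trace. A *trace circuit* is a circuit of AND and OR gates, of unbounded fan-in, whose inputs are tests.

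**Lemma 1.** *Let $k\ge2$. A formula $\phi$ of depth $D$ and horizon at most $k$ is decided by a trace circuit of depth $D+1$ with at most $(k+1)^{(D+1)|\phi|}$ gates.*

*Proof.* An OR-form is a tree of alternating gates with an OR at the top, and an AND-form is defined dually. We show that a subformula $\psi$ of depth $j$, at any position, has both forms with $j+1$ layers and fan-in at most $(k+1)^{|\psi|}$. Extra layers can always be added by inserting unary gates at the bottom.

For $j=0$ the subformula is a test. Let $j\ge1$. Negation exchanges the two forms, and $\mathrm X^t$ only changes the position. Consider a conjunction of subformulae with fan-in bounds $F_1,F_2\ge2$. Its AND-form is obtained by merging the top gates, and its OR-form by distributivity. Both have fan-in at most $F_1F_2$. Finally, with indices denoting positions,
$$
\psi\,\mathrm U^{\le t}\chi\;\equiv\;\bigvee_{i\le t}\Big(\chi_i\wedge\bigwedge_{l<i}\psi_l\Big)\;\equiv\;\Big(\bigvee_{i\le t}\chi_i\Big)\wedge\bigwedge_{l<t}\Big(\psi_l\vee\bigvee_{i\le l}\chi_i\Big).
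$$
Substitute AND-forms in the first expression and OR-forms in the second, and merge adjacent gates of the same type. This adds one layer and multiplies the fan-in by at most $k+1$. ∎

## 4 Relative Approximations induce Polylogarithmic Error Bounds

The first result concerns the state at a given time. It is an analogue, for powers of a kernel, of O'Cinneide's theorem on stationary distributions [17].

**Theorem 1 ($k$-step transitions).** *Let $\mathscr M$ be $n$-regenerative, and let $\mathscr M'$ be $\varepsilon$-close to it, with $\varepsilon\le1/2$. For all $s\in S$, $A\in\Sigma$, $k\ge1$ and $\eta\in(0,1/2]$,*
$$\mathrm{rel}_\eta\big(\tau^k(s,A),\,\tau'^k(s,A)\big)\le\varepsilon\,\big(2n\log(k/\eta)\big)^c.$$

The main result extends this to properties of the whole trace.

**Theorem 2 (Circuits and bounded LTL).** *Let $\mathscr M$ be $n$-regenerative, and let $\mathscr M'$ be $\varepsilon$-close to it, with $\varepsilon\le1/2$. Let $s\in S$, $k\ge2$, $D\ge1$ and $\eta\in(0,1/2]$. If $\mathrm{TRACE}\subseteq\mathcal O^{k+1}$ is decided by a trace circuit of depth $D+1$ with at most $M\ge2$ gates, then*
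$$\mathrm{rel}_\eta\big(P_k(s,\mathrm{TRACE}),\,P'_k(s,\mathrm{TRACE})\big)\le\varepsilon\,\big(2n\log(k/\eta)\big)^c\,(c\log M)^D.$$
*In particular, every formula $\phi$ of length at most $m$, depth at most $D$ and horizon at most $k$ satisfies*
$$\big|\mathbb P[s\models\phi]-\mathbb P'[s\models\phi]\big|\le\varepsilon\,\Xi,\qquad\Xi:=(2n\log k)^c\,(c\,m^2\log k)^D.\tag{1}$$

*Proof (Sketch).* Complete proofs of the two theorems are in Appendices A and B.

The first-order effect of the perturbation on $\tau^k(s,A)$ is controlled by the expected sum of the absolute increments of the martingale $\tau^{k-j}(X_j,A)$. For a general bounded martingale this sum can be of order $\sqrt k$. Here each step takes place near one of $n$ reference values, one for each measure $\mu_i$. A convex potential with curvature concentrated around these values bounds the sum, provided that the values are nearly monotone in time.

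Periodic behaviour destroys monotonicity, and different parts of the chain may have different periods. We show by a renewal argument that $\tau^t(\cdot,A)$ splits into at most $4n^2$ non-negative parts and a negligible remainder, where the $q$-th part is nearly monotone along steps of size $q$. Since the parts are non-negative, the resulting bound is relative. This gives Theorem 1.

For Theorem 2 we reveal the run by repeated bisection of the time interval. At each scale the unrevealed segments are conditionally independent, and the preceding estimate shows that the perturbation biases each newly revealed midpoint only slightly. A shallow circuit cannot detect small biases in independent inputs, and there are only $\log k$ scales. ∎

The propositions in Theorem 2 may also be outputs of a deterministic monitor with $r$ states, for instance a modular counter. Indeed, the two products with the monitor are $\varepsilon$-close, and the first is $nr$-regenerative.

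For finite models the result can be stated in terms of bisimulation.

**Theorem 3 (Relative bisimulation).** *Let $R$ be a relative $\varepsilon$-bisimulation on an LMC with $n$ states, where $\varepsilon\le1/2$, and let $s_1Rs_2$. Then the probabilities from $s_1$ and from $s_2$ satisfy the bounds of Theorem 2.*

*Proof.* We use the supply–demand theorem [13, Ch. II]. Let $a$ and $b\le b'$ be non-negative vectors. There is a non-negative matrix supported on $R$, with row sums $a$ and column sums between $b$ and $b'$, provided that $a(T)\le b'(R(T))$ and $b(T)\le a(R^{-1}(T))$ for all $T$.

For each $(x_1,x_2)\in R$, this gives a distribution $\kappa$ on $R$ whose first marginal is $\tau(x_1,\cdot)$ and whose second marginal $\nu$ is within a factor $e^{\pm\varepsilon}$ of $\tau(x_2,\cdot)$. Put $\kappa'(y_1,y_2)=\kappa(y_1,y_2)\tau(x_2,y_2)/\nu(y_2)$, with $0/0=0$.

These distributions define two $\varepsilon$-close LMCs on $R$, which has at most $n^2$ elements. Started at $(s_1,s_2)$, the first has the trace distribution of $s_1$ and the second that of $s_2$. Theorem 2 applies. ∎

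We now show that each level of nesting must cost a logarithmic factor, even when the labels are independent.

**Theorem 4 (Tightness).** *Fix $D\ge2$. For all large $k$ there are two $\varepsilon$-close, $1$-regenerative LMCs with $\varepsilon=O((\log k)^{1-D})$, a state $s$, and a formula of depth $D$, length $O(D)$ and horizon at most $k$, whose satisfaction probabilities from $s$ differ by at least $1/4$.*

*Proof.* Let $\Lambda=(\ln k)/(7D)$, $\varepsilon=\Lambda^{1-D}$ and $w_i=\lceil e^{6\Lambda}\rceil^i$. Define
$$\phi_0=\mathsf T,\qquad\phi_i=\Box^{\le w_i-1}\neg(a_i\wedge\phi_{i-1})\quad(1\le i\le D).$$
The horizon of $\phi_i$ is at most $2w_i$, which is at most $k$ for large $k$.

The states are the subsets of $\{a_1,\dots,a_D\}$. At each step, each $a_i$ holds independently with probability $r_i$. For now, draw the initial state in the same way. Let $p_i$ be the probability of $\phi_i$, and choose successively
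$$r_i=\frac{\Lambda}{w_ip_{i-1}}\quad(i<D),\qquad r_D=\frac1{w_Dp_{D-1}}.$$
The second model uses $e^\varepsilon r_1$ in place of $r_1$. The two models are $\varepsilon$-close, since $r_1\to0$.

We use the following case of the Poisson approximation theorem of [3]. Suppose that $w$ events each have probability at most $r$, and that their pairwise intersections have probability at most $r^2$. Suppose that each event is independent of the family of events outside a neighbourhood of size $b$. Then the probability that none occurs is within $2wbr^2$ of $e^{-\lambda}$, where $\lambda$ is the sum of their probabilities.

Apply this to the occurrences of $a_i\wedge\phi_{i-1}$, with $r=2r_i$ and $b=5w_{i-1}$. Put $x_0=\varepsilon$ and $x_i=\ln(p_i'/p_i)$. By induction, for $1\le i<D$,
$$p_i=e^{-\Lambda}+O(e^{-3\Lambda}),\qquad p_i'=\exp(-\Lambda e^{x_{i-1}})+O(e^{-3\Lambda}),$$
and hence $x_i=(1+o(1))(-\Lambda)^i\varepsilon$. Thus $x_{D-1}\to\pm1$. The same approximation gives $p_D\to e^{-1}$ and $p_D'\to\exp(-e^{\pm1})$, and these limits differ by more than $0.3$.

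In both models the initial state is $\emptyset$ with probability tending to $1$, so we may take $s=\emptyset$. ∎

## 5 Application to Model Checking of Continuous-State LMCs

We use the abstraction of [5] unchanged. Take a finite measurable partition of $S$ into cells on which $L$ is constant, and choose a representative in each cell. Write $\bar s$ for the representative of the cell of $s$. The abstract states are the cells, and the cell of $s$ moves to a cell $C$ with probability $\tau(\bar s,C)$.

The abstraction has the same traces as the kernel $\tau'(s,\cdot)=\tau(\bar s,\cdot)$ on $S$, so it suffices to compare $\tau$ with $\tau'$. We say that it has *precision $\theta$ for $(m,D,k)$* if it errs by at most $\theta$, from every initial state, on every formula of length at most $m$, depth at most $D$ and horizon at most $k$.

**Theorem 5.** *Let $S$ be a disjoint union of $r$ modes, each a Borel subset of a copy of $[0,1]^d$. Suppose that, for some $K\ge1$,*
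$$\tau(s,\cdot)\le e^{K\|s-s'\|_\infty}\,\tau(s',\cdot)\qquad\text{whenever }s,s'\text{ are in the same mode}.$$
*Let $\Xi$ be as in (1), with $n=r\lceil2K\rceil^d$. For each $\theta\in(0,1]$, a grid abstraction with at most $r|\mathcal O|\lceil K\Xi/\theta\rceil^d$ states has precision $\theta$ for $(m,D,k)$.*

*Proof.* First cut each mode along cubes of side at most $1/(2K)$. Within each piece, every transition distribution dominates half of any other. Hence $\tau$ is $n$-regenerative.

For the abstraction, cut each mode along cubes of side at most $\theta/(K\Xi)$, and split the pieces by label. Then $\tau'$ is $(\theta/\Xi)$-close to $\tau$, and (1) applies. ∎

The parameter $n$ comes from the first, coarse grid, so it does not grow when the abstraction is refined. Nothing is assumed across modes. The model may therefore contain absorbing failures, periodic schedules and arbitrarily rare switches. For a fixed model and fixed $m$ and $\theta$, the number of states is $(\log k)^{O(dD)}$. An analysis through the trace distance requires order $k^d$ states with the bound of [5], and order $k^{d/2}$ with the bound $\varepsilon\sqrt k$.

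## 6 Case Study

**Concrete Model.** Consider the system
$$X_{j+1}=F(X_j)+\sigma W_j$$
on $\mathbb R^d$, where $F:\mathbb R^d\to[-1,1]^d$ is measurable, $0<\sigma\le1$, and the $W_j$ are independent standard Gaussian vectors. The labelling is any measurable map into $\mathcal O$.

Such a system can mix very slowly. If $d=1$, $|F|\ge1/2$ and $F$ preserves signs, then a change of sign has probability at most $e^{-1/(8\sigma^2)}$ per step.

Its regeneration parameter is nevertheless polynomial in $1/\sigma$. As the mean ranges over a cube of side $\sigma/d$, the pointwise infimum of the Gaussian densities has mass at least $(1-1/(d\sqrt{2\pi}))^d\ge1/2$. The system is thus $n$-regenerative with $n=\lceil2d/\sigma\rceil^d$. Let $\Xi$ be as in (1) for this $n$.

**Synthesis of the Abstract Model.** Cut $[-1,1]^d$ into cubes of Euclidean diameter at most $h$. Put two states in the same cell when they have the same label and their images under $F$ lie in the same cube. This gives at most $|\mathcal O|\lceil2\sqrt d/h\rceil^d$ cells.

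**Theorem 6.** *For this system, let $\theta\in(0,1]$ and $\delta=\theta/(4(k+\Xi))$. The abstraction has precision $\theta$ for $(m,D,k)$ when*
$$h=\frac{\sigma\theta}{2\,\Xi\,\big(1+\sqrt{2\ln(2/\delta)}\big)}.$$

*Proof.* Let $f,f'$ be the transition densities from $s$ and $\bar s$. Under either density, $\ln(f'/f)$ is Gaussian with variance $v\le(h/\sigma)^2$ and mean $\pm v/2$. The set $B=\{|\ln(f'/f)|>\theta/(2\Xi)\}$ therefore has mass at most $\delta$ under both.

Define $\tau''(s,\cdot)$ by normalising the function that equals $f$ on $B$ and $f'$ elsewhere. The normalising constant lies in $[1-\delta,1+\delta]$. So $\tau''$ is $(\theta/(2\Xi)+2\delta)$-close to $\tau$, and within $2\delta$ of $\tau'$ in total variation. By (1) and the additive bound of [5], the total error is at most $\theta/2+2\delta\Xi+2\delta k=\theta$. ∎

For fixed $d$, $D$ and $\mathcal O$, the number of abstract states is polynomial in $1/\sigma$, $1/\theta$, $m$ and $\log k$.

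## 7 Other Notions of Approximation

Three standard examples show that Theorem 2 fails if any one of its restrictions is removed.

**Additive errors.** A state that fails with probability $\varepsilon$ per step is $\varepsilon$-bisimilar to one that never fails. The probabilities of failing within $k$ steps differ by $1-(1-\varepsilon)^k$ [5].

**Arbitrary sets of traces.** Two coins with success probabilities $1/2$ and $1/2+\varepsilon/4$ are $\varepsilon$-close and $1$-regenerative. For $\varepsilon=k^{-1/2}$, the central limit theorem shows that a majority vote separates them by a constant. No bound on the trace distance can therefore imply (1).

**Unbounded $n$.** Use the same two coins to drive a walk on $\{-N,\dots,N\}$, started at $0$ and absorbed at both ends, with $\varepsilon=1/N$. The fair walk reaches $N$ with probability $1/2$. The biased walk does so with probability at least $1/(1+e^{-1})>0.73$, and its expected absorption time is at most $2N^2$. For $k=20N^2$, the probabilities of reaching $N$ within $k$ steps thus differ by at least $1/8$, although $\varepsilon=O(k^{-1/2})$. A polynomial dependence on $n$ is unavoidable.

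## 8 Conclusions and Extensions

For relatively close $n$-regenerative chains, the error on bounded LTL formulae of fixed depth grows polylogarithmically with the horizon, whatever the mixing behaviour. For piecewise log-Lipschitz kernels on bounded domains and Gaussian systems with bounded drift, this gives an exponentially better dependence on the horizon for existing abstractions.

The optimal exponent of $\log k$ lies between $D-1$ and $D+c$. Determining it, and reducing the power of $n$, would be needed for numerical use. We also leave open the extension of Theorem 3 to relations on general state spaces, and the extension to controlled models.

## A Proof of Theorem 1

Let $P$ be an $n$-regenerative kernel with chain $(X_j)$, and put $Q=4n^2$. All functions are measurable. We write $Pg$ and $\mu g$ for the integrals of $g$ against a kernel and a measure. The central estimate is the following.

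**Proposition 1.** *Let $t\ge1$, $\eta\in(0,1/2]$ and $g:S\to[0,1]$. From any initial state, the martingale $V_j=(P^{t-j}g)(X_j)$ satisfies*
$$\sum_{j<t}\mathbb E|V_{j+1}-V_j|\le\big(2n\log(t/\eta)\big)^c\,(V_0+\eta).$$

We need four lemmas. The first is a quantitative version of the non-vanishing argument in the Fourier proof of the renewal theorem [12]. Write $\langle\theta\rangle$ for the distance from $\theta$ to $2\pi\mathbb Z$.

**Lemma 2.** *Let $N\ge1$ be an integer. Let $f$ be a sub-probability distribution on the positive integers, with mass at least $3/4$ and $\sum_m mf(m)\le N$. There is a positive integer $q\le2N$ such that, for all real $\theta$,*
$$\Big|1-\sum_m f(m)e^{\mathrm im\theta}\Big|\ge\frac{\langle q\theta\rangle}{1280N^3}.$$

*Proof.* The mass above $2N$ is at most $1/2$, so some $q\le2N$ has $f(q)\ge1/(8N)$. Let $\Delta$ be the left-hand side, and let $\alpha_m\in(-\pi,\pi]$ be congruent to $m\theta$ modulo $2\pi$. Changing the sign of $\theta$ if needed, we may assume that $\psi:=\alpha_q=\langle q\theta\rangle$.

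Taking real parts and using $1-\cos\alpha\ge\alpha^2/5$ gives $\sum f(m)\alpha_m^2\le5\Delta$. Taking imaginary parts and using $|\alpha-\sin\alpha|\le\alpha^2/2$ then gives $\sum f(m)\alpha_m\le4\Delta$.

If $\alpha_m<0$, then $m\psi-q\alpha_m$ is a positive multiple of $2\pi$. Hence $q|\alpha_m|\ge1$ or $m\psi\ge1$. The indices with $m\psi\ge1$ have mass at most $N\psi$, so the Cauchy–Schwarz inequality yields
$$\sum_{\alpha_m<0}f(m)|\alpha_m|\le5q\Delta+\sqrt{5N\Delta\psi}.$$
Therefore
$$\frac{\psi}{8N}\le\sum_{\alpha_m\ge0}f(m)\alpha_m\le14N\Delta+\sqrt{5N\Delta\psi}.$$
One of the last two terms is at least $\psi/(16N)$. In either case $\psi\le1280N^3\Delta$. ∎

The next lemma finds a long arithmetic progression of times at which the laws of the chain have a common component.

**Lemma 3.** *The following holds with $\beta=(2n)^{-c}$. Let $J\ge1/\beta$ be real, and put $\zeta=1-1/J$ and $\omega(m)=(1-\zeta)\zeta^{m-1}$ for $m\ge1$. One can choose positive integers $i\le n$, $q\le Q$ and $m_0$, measurably in $x\in S$, such that*
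$$\omega(m)P^m(x,\cdot)\ge\frac\beta J\,\mu_i\qquad\text{for }m=m_0+qr,\quad r=0,1,\dots,\lfloor\beta J\rfloor.$$

*Proof.* Put $N=2n^2$, $B=1280N^3$ and $\kappa=1/(32N^4)$. Take $c$ so large that $\beta\le\kappa^2/(4B^3)$. In particular, $J\ge4N$.

Run the chain from $x$ by splitting: at each step, with probability $1/n$, the next state is drawn from the measure $\mu_{\iota(s)}$ of the current state $s$. Call $m$ an $i$-regeneration if $X_m$ is drawn from $\mu_i$ in this way, and let $v_i(m)$ be the probability of this event. Then
$$P^m(x,\cdot)\ge v_i(m)\mu_i,\qquad\sum_iv_i(m)=1/n\qquad(m\ge1).$$
So we can fix $i$ such that $v=v_i$ satisfies $\sum_{m\ge1} v(m)\zeta^m\ge J/N$.

The $i$-regenerations form a delayed, possibly terminating, renewal process. Let $f$ be its inter-arrival law and $u$ its renewal sequence, with $u(0)=1$. Denoting generating functions by hats, we have $\hat u=1/(1-\hat f)$. Also $|\hat v|\le|\hat u|$ in the unit disc, since $\hat v/\hat u$ is the generating function of the delay. Hence $1-\hat f(\zeta)\le N/J$.

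It follows that $f(m)\zeta^m$ has mass at least $3/4$. Its first moment is at most $N$, because $m\zeta^m\le J(1-\zeta^m)$. Lemma 2 provides $q\le2N=Q$ with
$$|\hat u(\zeta e^{\mathrm i\theta})|\le\min\{J,\;B/\langle q\theta\rangle\}.$$

Let $w(m)=\zeta^m(v*u)(m)$. By Fourier inversion and the bound $|e^{\mathrm iqr\theta}-1|\le\sqrt{2r\langle q\theta\rangle}$,
$$|w(m+qr)-w(m)|\le\frac1\pi\int_0^\infty\sqrt{2r\psi}\,\min\{J,B/\psi\}^2\,d\psi\le2\sqrt{rJB^3}.\tag{2}$$
Since $v(l)u(m-l)\le v(m)$ for each $l$, we also have
$$w(m)\le m\zeta^mv(m)\le me^{-m/J}.\tag{3}$$

Now $\sum_m w(m)=\hat v(\zeta)\hat u(\zeta)\ge J^2/N^2$, while (3) gives $\sum_m\sqrt{w(m)}\le4J^{3/2}$. Thus some $m_0$ has $w(m_0)\ge J/(16N^4)=2\kappa J$. By (2), $w(m)\ge\kappa J$ for all $m=m_0+qr$ with $0\le r\le\beta J$.

For these $m$, inequality (3) and $me^{-m/J}\le2J^2/m$ give $m\le2J/\kappa$. Using (3) once more,
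$$\omega(m)v(m)\ge\frac{w(m)}{Jm}\ge\frac{\kappa^2}{2J}\ge\frac\beta J.$$
Each $v_i(m)$ is measurable in $x$. We may therefore select the first triple $(i,q,m_0)$, in a fixed enumeration, for which $\omega(m)v_i(m)\ge\beta/J$ along the progression. ∎

We can now split $P^tg$ into nearly monotone parts.

**Lemma 4.** *Let $\eta\in(0,1/2]$ and $\Lambda=(2n\log(t/\eta))^c$, and suppose that $t\ge\Lambda$. For every $g:S\to[0,1]$ there are non-negative functions $H_0,\dots,H_Q$ such that*
$$P^tg=\sum_{q=0}^QH_q,\qquad H_0\le\eta,\qquad H_q\le(1+\Lambda/t)\,P^qH_q+\eta\quad(1\le q\le Q).$$

*Proof.* Take $\beta$ from Lemma 3, and set
$$R_1=\ln\frac{8t}\eta,\qquad\alpha=\frac{\beta^2}{2R_1},\qquad R_2=\ln\frac{24Q}{\alpha\eta},$$
$$J=\frac{\alpha t}{4R_2},\qquad\ell=\lceil\beta J\rceil,\qquad\rho=1-\frac{R_1}\ell.$$
Choose the constant in $\Lambda$ so that $\Lambda\ge8R_1R_2/(\alpha\beta)$. Then $2R_1/(\beta J)\le\Lambda/t\le1$. Consequently Lemma 3 applies, $\rho\ge1/2$, and $1/\rho\le1+\Lambda/t$.

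*The decomposition.* Let $(i,q,m_0)$ be the triple chosen at $x$. Define kernels
$$A_m(x,\cdot)=\frac\beta J\,\rho^r\mu_i\qquad\text{if }m=m_0+qr,\quad0\le r<\ell,$$
and $A_m(x,\cdot)=0$ otherwise. By Lemma 3, the kernels $B_m=\omega(m)P^m-A_m$ are non-negative. Since $\rho^\ell\le e^{-R_1}\le1/2$, we have $\sum_mA_m(x,S)\ge\alpha$.

For $j\ge0$, define non-negative functions
$$b_j=\zeta^jP^jg+\sum_{m=1}^jB_mb_{j-m},\qquad a_j=\sum_{m=1}^jA_mb_{j-m}.$$
As formal power series, $I-\sum_m\omega(m)z^mP^m=(I-\zeta zP)^{-1}(I-zP)$. The recursion for $b_j$ therefore reads
$$(I-zP)\hat b=g-(I-\zeta zP)\hat a.$$
Write $I-\zeta zP=\zeta(I-zP)+(1-\zeta)I$, multiply by $(I-zP)^{-1}$, and compare coefficients. This gives
$$P^jg=b_j+\zeta a_j+(1-\zeta)\sum_{l=0}^jP^la_{j-l}.$$
In particular, $b_j\le1$. Let $a^q_j$ equal $a_j$ at the states whose chosen step is $q$, and $0$ elsewhere. We take
$$H_0=b_t+\zeta a_t,\qquad H_q=(1-\zeta)\sum_{l=0}^tP^la^q_{t-l}.$$

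*The remainder.* Let $\lambda=1+\alpha/(2J)=1+2R_2/t$. Then $\lambda\zeta<1$ and
$$\sum_m\lambda^m\omega(m)=\frac{\lambda}{\lambda-\alpha/2}\le1+\frac{2\alpha}3.$$
Hence $\sum_m\lambda^mB_m(x,S)\le1-\alpha/3$. Induction gives $b_j\le(3/\alpha)\lambda^{-j}$, and so $a_j\le(6/\alpha)\lambda^{-j}$. As $\lambda^{-t}\le e^{-R_2}$, we obtain
$$a_j,\,b_j\le\frac{\eta}{4Q}\qquad(j\ge t).\tag{4}$$
Thus $H_0\le\eta$.

*Near monotonicity.* Shifting $r$ by one in the definition of $A_m$, and using $b_j\le1$, gives $a^q_{j+q}\ge\rho a^q_j-e^{-R_1}$. Together with (4), this yields
$$
\begin{aligned}
P^qH_q=(1-\zeta)\sum_{l=q}^{t+q}P^la^q_{t+q-l}
&\ge(1-\zeta)\sum_{l=0}^{t}P^la^q_{t+q-l}-\frac\eta4\\
&\ge\rho H_q-(t+1)e^{-R_1}-\frac\eta4\;\ge\;\rho H_q-\frac\eta2 .
\end{aligned}
$$
Dividing by $\rho$ completes the proof. ∎

The last lemma treats one part. It is a discrete version of the local time argument behind Tanaka's formula.

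**Lemma 5.** *Let $H:S\to[0,1]$ satisfy $H\le(1+\gamma)P^qH+\eta$, where $q\ge1$, $\gamma\ge0$ and $\eta\in(0,1/2]$. Put $\Gamma=2\ln(1+1/\eta)$. For every $T\ge1$ and every initial state, $V_j=(P^{T-j}H)(X_j)$ satisfies*
$$\sum_{j<T}\mathbb E|V_{j+1}-V_j|\le8n^2\Gamma\big((q+2\gamma T)V_0+2T\eta\big).$$

*Proof.* For $v\in[-1,1]$ and $y,z\in[0,1]$, define
$$G(v)=\int_{-1}^v\frac{du}{|u|+\eta},\qquad\varphi(y,z)=\int_0^yG(u-z)\,du.$$
Then $\varphi$ is convex in $y$, and $0\le\varphi(y,z)\le\Gamma y$. We need two further properties.

First, by treating the cases $y\ge z/2$ and $y<z/2$ separately,
$$0\le-\partial_z\varphi(y,z)=\int_0^y\frac{du}{|u-z|+\eta}\le\min\{\Gamma,\,2\Gamma y/z\}.$$
Hence, for $z,z'\in[0,1]$,
$$z'\le(1+\gamma)z+\eta\quad\Longrightarrow\quad\varphi(y,z')\ge\varphi(y,z)-\Gamma(2\gamma y+\eta).\tag{5}$$

Second, let $Y$ be a random variable in $[0,1]$ with mean $x$, and let $\Delta=\mathbb E(Y-x)^+=\mathbb E(x-Y)^+$. We claim that
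$$|z-x|\le n\Delta\quad\Longrightarrow\quad\mathbb E\varphi(Y,z)-\varphi(x,z)\ge\frac{\mathbb E|Y-x|-2\eta}{8n}.\tag{6}$$
If $\Delta<\eta$, this follows from Jensen's inequality. Otherwise $\partial_y^2\varphi\ge1/(3n\Delta)$ on the interval $[x-\Delta/2,x+\Delta/2]\subseteq[0,1]$. So $\varphi(y,z)$ exceeds its tangent at $x$ by at least $(|y-x|-\Delta/2)/(6n)$. The expectation of this quantity at $y=Y$ is $\Delta/(4n)$, which proves (6).

Now define the reference values $z_i(m)=\mu_iP^mH$ and the potentials
$$\Phi_m(y)=\sum_{i=1}^n\sum_{l=0}^{q-1}\varphi\big(y,z_i(m+l)\big).$$
The hypothesis gives $z_i(m-1)\le(1+\gamma)z_i(m-1+q)+\eta$ for $m\ge1$. By (5),
$$\Phi_{m-1}(y)\ge\Phi_m(y)-n\Gamma(2\gamma y+\eta).$$

Let $m=T-j$, condition on $X_j=s$, and take $Y=V_{j+1}$. Since $\mu_{\iota(s)}\le nP(s,\cdot)$, the value $z_{\iota(s)}(m-1)$ is within $n\Delta$ of the mean $V_j$. Apply (6) to the corresponding term of $\Phi_{m-1}$, and Jensen's inequality to the other terms. Taking expectations,
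$$\mathbb E\Phi_{m-1}(V_{j+1})-\mathbb E\Phi_m(V_j)\ge\frac{\mathbb E|V_{j+1}-V_j|-2\eta}{8n}-n\Gamma(2\gamma V_0+\eta).$$
Sum over $j<T$. The left side telescopes to at most $\mathbb E\Phi_0(V_T)\le nq\Gamma V_0$, and the lemma follows. ∎

*Proof of Proposition 1.* Put $\eta_1=\eta/t$. Let $\Lambda$ be the quantity of Lemma 4 for $(t,\eta_1)$, and let $\Gamma=2\ln(1+1/\eta_1)$. Let $T_0$ be the least power of two that is at least $\Lambda$. We group the steps $j$ by their remaining time $t-j$.

The steps with $t-j\le T_0$ contribute at most $2V_0$ each, and so at most $4\Lambda V_0$ in total.

The other steps fall into at most $\log t$ groups of the form $T<t-j\le2T$, where $T$ is a power of two with $T_0\le T<t$. For such a group, decompose $P^Tg$ by Lemma 4 with tolerance $\eta_1$. On this group, $V$ is then a sum of $Q+1$ non-negative martingales, whose expectations add up to $V_0$.

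The martingale generated by $H_0$ contributes at most $T\eta_1\le\eta$. To the others we apply Lemma 5, conditionally on the state at the start of the group, with $\gamma=\Lambda/T$ and at most $T$ steps. The whole group contributes at most
$$\eta+8n^2\Gamma\big((Q+2\Lambda)V_0+2Q\eta\big).$$
Summing over the groups proves the proposition. ∎

**Main Proof.** For $\theta\in[0,1]$, let $P=(1-\theta)\tau+\theta\tau'$. Since $\varepsilon\le1/2$, we have $P\ge\tau/2$, so $P$ is $2n$-regenerative. Moreover $|\tau'-\tau|\le(e^\varepsilon-1)P\le2\varepsilon P$. As $S$ is standard Borel, there is a jointly measurable function $\xi$ such that
$$(\tau'-\tau)(x,dy)=2\varepsilon\,\xi(x,y)P(x,dy),\qquad|\xi|\le1,\qquad\int\xi(x,y)P(x,dy)=0.$$

Put $Z=\sum_{j<k}\xi(X_j,X_{j+1})$. For an event $E$ determined by $X_0,\dots,X_k$, its probability $p(\theta)$ under $P$ is a polynomial in $\theta$. The product rule gives
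$$\frac{dp}{d\theta}=2\varepsilon\,\mathbb E[\mathbf 1_EZ].\tag{7}$$
For $E=\{X_k\in A\}$, let $V_j=P^{k-j}(X_j,A)$. Since $\xi$ has conditional mean zero, Proposition 1 yields
$$\big|\mathbb E[\mathbf 1_A(X_k)Z]\big|=\Big|\sum_{j<k}\mathbb E\big[\xi(X_j,X_{j+1})(V_{j+1}-V_j)\big]\Big|\le\big(2n\log(k/\eta)\big)^c\big(P^k(s,A)+\eta\big).\tag{8}$$
By (7) and (8), the derivative of $\ln(p(\theta)+\eta)$ is at most $2\varepsilon(2n\log(k/\eta))^c$ in absolute value. Integrating over $\theta\in[0,1]$ proves Theorem 1. ∎

## B Proof of Theorem 2

For $f:\{-1,1\}^N\to\{0,1\}$, write $\hat f(U)=\mathbb E_z[f(z)\prod_{i\in U}z_i]$, with $z$ uniform. We use the following result.

**Theorem 7 (Tal [21]).** *If $f$ is computed by an AND/OR circuit over literals, of depth $D+1\ge2$ and with at most $M\ge2$ gates, then for all $t\ge1$,*
$$\sum_{|U|\ge t}\hat f(U)^2\le2\cdot2^{-t/(c\log M)^D}.$$

The coefficient $|\hat f(\{i\})|$ is at most half the probability that flipping $z_i$ changes $f$. That probability equals $4\sum_{U\ni i}\hat f(U)^2$. Suppose that $N\le k$, and put $K=2\lceil(c\log M)^D\log(4k/\eta)\rceil$. Splitting the sum below at $|U|=K/2$, Parseval's identity and Theorem 7 give
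$$\sum_i|\hat f(\{i\})|\le2\sum_U|U|\,\hat f(U)^2\le K(\mathbb E_zf+\eta).\tag{9}$$

**Main Proof.** By at most doubling $k$, we may assume that it is a power of two. Fix $\theta$, and keep $P$, $\xi$ and $Z$ from Appendix A. Let $E$ be the event that the trace lies in $\mathrm{TRACE}$, and let $p$ be its probability. By (7), it suffices to bound $\mathbb E[\mathbf 1_EZ]$ by a suitable multiple of $p+\eta$.

*Step 1: conditioning on endpoints.* For a dyadic interval $I=[a,b]\subseteq[0,k]$, put
$$Z_I=\sum_{a\le j<b}\xi(X_j,X_{j+1}),\qquad Y_I=\mathbb E[Z_I\mid X_a,X_b].$$
Let $\Lambda=(2n\log(k^2/\eta))^c$, so that (8) holds with factor $\Lambda$ and floor $\eta/k$ for all lengths up to $k$.

Given $X_a$, the event $F=\{Y_I>2\Lambda\}$ depends only on $X_b$. Applying (8) conditionally on $X_a$ gives
$$2\Lambda\,\mathbb P[F]\le\mathbb E[Y_I\mathbf 1_F]=\mathbb E[Z_I\mathbf 1_F]\le\Lambda\big(\mathbb P[F]+\eta/k\big).$$
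Thus $\mathbb P[F]\le\eta/k$ and $\mathbb E[Y_I\mathbf 1_F]\le2\Lambda\eta/k$. The negative tail is handled in the same way, and so
$$\mathbb E\big[|Y_I|\,\mathbf 1_{\{|Y_I|>2\Lambda\}}\big]\le4\Lambda\eta/k.\tag{10}$$

*Step 2: decomposition by scales.* If $I$ has halves $I_1,I_2$, put $W_I=Y_{I_1}+Y_{I_2}-Y_I$. Since $Y_I=Z_I$ for intervals of length one,
$$Z=Y_{[0,k]}+\sum_{l=1}^{\log k}\ \sum_{|I|=2^l}W_I.\tag{11}$$
By the Markov property, $Y_{I_1}+Y_{I_2}$ is the conditional expectation of $Z_I$ given the states at the endpoints and the midpoint of $I$. Hence $W_I$ has mean zero given the endpoint states. By (10), we can write $|W_I|\le6\Lambda+e_I$, where $e_I\ge0$ and $\mathbb Ee_I\le12\Lambda\eta/k$.

*Step 3: a single scale.* Fix $l$, and condition on the states at all multiples of $2^l$. The segments of the run inside the intervals of length $2^l$ are then independent. For each such interval $I$, draw two independent candidates from the conditional law of its segment, and select one by an independent uniform sign $z_I$. The selected segments form a run with the correct law. Let $W_I^+$ and $W_I^-$ be the values of $W_I$ on the two candidates.

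Once the endpoints and candidates are fixed, every test on the trace is a constant or a literal in one sign $z_I$. So $\mathbf 1_E=f(z)$, where $f$ has a circuit of depth at most $D+1$ with at most $M$ gates. Moreover, $\mathbb E_zf$ has expectation $p$.

Given the endpoints, each discarded candidate is independent of the selected run, and its value of $W_I$ has mean zero. Therefore
$$\mathbb E[\mathbf 1_EW_I]=\mathbb E\big[f(z)\,z_I\,(W_I^+-W_I^-)\big]=\mathbb E\big[\hat f(\{I\})\,(W_I^+-W_I^-)\big].$$
There are at most $k$ intervals at this scale. Using (9), the bound $|\hat f|\le1$ and Step 2, we obtain
$$\Big|\sum_{|I|=2^l}\mathbb E[\mathbf 1_EW_I]\Big|\le12\Lambda K(p+\eta)+24\Lambda\eta\le36\Lambda K(p+\eta).$$

*Step 4: conclusion.* By (10), $|\mathbb E[\mathbf 1_EY_{[0,k]}]|\le4\Lambda(p+\eta)$. Summing the terms of (11) and using (7),
$$\Big|\frac d{d\theta}\ln\big(p(\theta)+\eta\big)\Big|\le80\,\varepsilon\,\Lambda K\log k.$$
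Integrating over $\theta\in[0,1]$ gives the bound for circuits.

For a formula of length at most $m$ and horizon at most $k$, Lemma 1 gives $\log M\le2m^2\log k$. Taking $\eta=1/2$ and enlarging $c$ yields (1). ∎
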